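\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathscr U}
\newcommand{\range}{\operatorname{range}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\T}{^{\mathsf T}}
\title{Exact HOSVD via Kronecker Sketches and a Hall-Type Cut Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized preconditioned HOSVD needs a sketch that preserves the whole row space of an unfolding. Its fastest implementation uses a Kronecker product of $k=d-1$ small random matrices, where $d$ is the tensor order. Such a sketch is not an oblivious subspace embedding, and on some tensors it loses rank for every choice of the factors. We characterize these tensors up to an oversampling factor that depends only on $d$. A dimension count across cuts of the modes, analogous to Hall's marriage condition, is necessary for factors with $s$ rows to preserve rank. We prove that the same condition is almost surely sufficient for Gaussian factors with $18ks$ rows, in which case the method returns the classical HOSVD in exact arithmetic. The factor $18k$ cannot be replaced by any integer below $k-1$. We also characterize, with no logarithmic loss, the row spaces on which a Gaussian or sign Kronecker sketch has small distortion. On these row spaces, the existing truncation and stability bounds for the method apply.
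\end{abstract}

\section{Introduction}\label{sec:intro}

The truncated higher-order singular value decomposition (HOSVD) and its sequential variant (STHOSVD) build a Tucker approximation from dominant singular subspaces of unfoldings~\cite{DLMV,VVM}. Chen and Yang~\cite{CY} recently accelerated both by randomized preconditioning (RP). For a mode of size $n$, they compute a sketch with $O(n)$ rows, whiten the unfolding with the SVD of the sketch, and recover the singular information from a small Gram matrix. Directions that the sketch does not see are discarded. Their analysis therefore assumes that the sketch embeds the entire row space of the unfolding.

In their experiments, the fastest variants use a Kronecker product $S_1\otimes\cdots\otimes S_k$ with about $2n$ rows in total. Minster, Li, and Ballard~\cite{MLB} used this structure for range finding, with a guarantee that asks \emph{each factor} to have at least $r^2+r$ rows for a subspace of dimension $r$. Khatri--Rao sketches and Kronecker fast Johnson--Lindenstrauss transforms admit much smaller oblivious embeddings~\cite{BM,BKR}, but they are not Kronecker products of small matrices. These results do not cover factors with about $n^{1/k}$ rows acting on a subspace of dimension $n$.

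In fact, no oblivious guarantee is possible at that size. For a $200^4$ tensor, splitting $400$ rows evenly and rounding up gives three factors with $8$ rows each. Take $\mathcal A=\Pi\circ e_1\circ e_1$, where $\Pi$ is an orthogonal projector of rank $20$. Classical HOSVD reproduces $\mathcal A$ at multilinear rank $(20,20,1,1)$. The mode-$1$ sketch has rank at most $8$ whatever the factors are, so the retained space misses at least $60\%$ of $\norm{\mathcal A}_F^2$.

\emph{For which tensors, then, does a Kronecker sketch preserve the row space?} The example fails because too many dimensions must pass through one factor. There is a similar bottleneck for each subset of the factors, and bottlenecks for different subsets can be combined. We call such a combination a cut. Our main result is that cuts are the only obstruction, up to oversampling. If no cut is overloaded at $s$ rows per factor, then generic factors with $18ks$ rows preserve the rank exactly. The linear dependence on $k$ is optimal. No incoherence is assumed, and the oversampling does not depend on the mode sizes or the rank.

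Rank preservation is what RP needs in exact arithmetic without truncation. With a positive threshold or rounding errors, one also wants small distortion. We show that this is governed by the spectral norms of the flattenings of an orthonormal basis of the row space. The resulting condition is again necessary, and sufficient after oversampling by a constant. General matrix chaos inequalities~\cite{BLNV} lose a power of a logarithm here.

Sect.~\ref{sec:prelim} defines the two conditions, and Sect.~\ref{sec:tensor} states their consequences for HOSVD. Sect.~\ref{sec:rank} proves the rank theorem and its sharpness. Sect.~\ref{sec:distortion} treats distortion, and Sect.~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unfoldings and randomized preconditioning}

Let $\mathcal A$ be a real tensor of order $d\ge3$ with unfoldings $A_j$, and write $\tau_{r+1}^2(D)=\sum_{i>r}\sigma_i^2(D)$. Let $D_j$ be the matrix processed at step $j$. It is $A_j$ for HOSVD and the unfolding of the partially compressed tensor for STHOSVD. We take target ranks $r_j\le\rank D_j$. For orthonormal factors $U_j$, the resulting Tucker approximation $\widehat{\mathcal A}$ satisfies~\cite{DLMV,VVM}
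\begin{equation}\label{eq:sum}
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\sum_{j=1}^d\norm{(I-U_jU_j\T)D_j}_F^2,
 \qquad \tau_{r_j+1}(D_j)\le\tau_{r_j+1}(A_j).
\end{equation}

Fix a step and put $H=D_j\T$, $\U=\range(H)$, and $\rho=\dim\U$. Given a sketch $S$ and a threshold $\epsilon\ge0$, RP~\cite[Algorithm~4]{CY} keeps the singular values $\Sigma_\epsilon$ of $SH$ that exceed $\epsilon$, together with their right singular vectors $V_\epsilon$. It then forms
\[
 X=HV_\epsilon\Sigma_\epsilon^{-1},\qquad R\T R=X\T X,\qquad B_\epsilon=R\Sigma_\epsilon V_\epsilon\T,
\]
and takes $U_j$ from the leading right singular vectors of $B_\epsilon$. The resulting algorithms are RP-HOSVD and RP-STHOSVD. The analysis in~\cite{CY} rests on the embedding inequality
\begin{equation}\label{eq:embedding}
 (1-\eta)\norm{x}_2^2\le\norm{Sx}_2^2\le(1+\eta)\norm{x}_2^2\qquad\text{for all }x\in\U,
\end{equation}
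with $0<\eta<1$. Without truncation, less is needed.

\begin{lemma}\label{lem:exact}
If $S$ is injective on $\U$, then $B_0\T B_0=H\T H$. Otherwise $\rank B_\epsilon<\rank H$ for every $\epsilon\ge0$.
\end{lemma}
\begin{proof}
The columns of $SX$ are orthonormal, so the Cholesky factor exists. With $P=V_\epsilon V_\epsilon\T$ we have $B_\epsilon\T B_\epsilon=PH\T HP$. If $S$ is injective on $\U$, then $SH$ and $H$ have the same row space, so $HP=H$ for $\epsilon=0$. Otherwise $\rank P\le\rank(SH)<\rank H$.
\end{proof}

\subsection{Kronecker sketches and cuts}

Label the other $k=d-1$ modes by $[k]=\{1,\ldots,k\}$, so that $\U\subseteq E_1\otimes\cdots\otimes E_k$ with $E_i=\R^{N_i}$. A \emph{Kronecker sketch of shape} $\bm s=(s_1,\ldots,s_k)$ is $S=S_1\otimes\cdots\otimes S_k$ with $S_i\in\R^{s_i\times N_i}$. For $I\subseteq[k]$, write
\[
 E_I=\bigotimes_{i\in I}E_i,\qquad s_I=\prod_{i\in I}s_i,\qquad s_*=\min_is_i,
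\]
with $E_\emptyset=\R$. In a \emph{Gaussian} or \emph{sign} sketch, all entries of the factors are independent, and those of $S_i$ are $N(0,1/s_i)$ or uniform on $\pm s_i^{-1/2}$, respectively. The rank of $S$ on $\U$ takes its maximum value outside a proper algebraic subset of the factors. We call this value the generic rank. It is the same over $\R$ and $\mathbb C$, and a Gaussian sketch attains it almost surely.

A \emph{cut} $W$ is a family of subspaces $W_I\subseteq E_{I^c}$, one for each nonempty $I\subseteq[k]$. Its space and its capacity are
\[
 L(W)=\sum_{I\ne\emptyset}E_I\otimes W_I,\qquad \capa_{\bm s}(W)=\sum_{I\ne\emptyset}s_I\dim W_I .
\]
We say that $\U$ satisfies the \emph{cut condition at} $\bm s$ if
\begin{equation}\label{eq:cut}
 \dim\bigl(\U\cap L(W)\bigr)\le\capa_{\bm s}(W)\qquad\text{for every cut }W.
\end{equation}
Every Kronecker sketch of shape $\bm s$ maps $E_I\otimes W_I$ into a space of dimension at most $s_I\dim W_I$. Hence \eqref{eq:cut} is necessary for injectivity on $\U$. The condition passes to subspaces of $\U$. Taking $W_{[k]}=\R$ and all other $W_I=0$ shows that it includes the row count $\rho\le s_1\cdots s_k$.

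For distortion we use a metric counterpart. View an orthonormal basis matrix $Q$ of $\U$ as a tensor with modes $0,1,\ldots,k$, where mode $0$ indexes the basis. Let $Q^{(I)}$ be its flattening with column modes $\{0\}\cup I$ and row modes $I^c$, and define
\begin{equation}\label{eq:beta}
 \mu_I(Q)=\norm{Q^{(I)}}_2^2,\qquad \beta_{\bm s}(\U)=\max_{I\ne\emptyset}\frac{\mu_I(Q)}{s_I}.
\end{equation}
These numbers do not depend on the choice of $Q$, and $\mu_{[k]}(Q)=\rho$.

\section{HOSVDs via Kronecker Sketches}\label{sec:tensor}

The sketches at different steps are drawn independently, and arithmetic is exact.

\begin{theorem}[Recovery of the classical decomposition]\label{thm:tensor-exact}
Suppose that, at each step $j$, $\range(D_j\T)$ satisfies the cut condition at $(m_j,\ldots,m_j)$. Use $\epsilon=0$ and Gaussian factors with $18(d-1)m_j$ rows. Then, almost surely, RP-HOSVD and RP-STHOSVD return a classical truncated HOSVD and STHOSVD, respectively. In particular,
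\[
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\sum_{j=1}^d\tau_{r_j+1}^2(A_j).
\]
Conversely, if the condition fails at step $j$, then every choice of factors with $m_j$ rows gives $\rank B_\epsilon<\rank D_j$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rank} and Lemma~\ref{lem:exact}, almost surely $B_0\T B_0=D_jD_j\T$ at every step. Thus $U_j$ consists of leading left singular vectors of $D_j$, and \eqref{eq:sum} gives the bound. The converse follows from the necessity of \eqref{eq:cut} and Lemma~\ref{lem:exact}.
\end{proof}

A violated cut forces a short decomposition of the tensor. Recall that the partition rank~\cite{Naslund} is the least number of summands needed to write a tensor when each summand is an outer product of two tensors on complementary nonempty sets of modes.

\begin{corollary}\label{cor:partition}
If $\mathcal A\in\R^{n\times\cdots\times n}$ has partition rank $n$, then Gaussian Kronecker sketches with $O_d(n)$ rows in total almost surely preserve the rank of every unfolding $A_j$.
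\end{corollary}
\begin{proof}
Each $A_j$ has rank $n$. Put $s=\lceil n^{1/k}\rceil$, and suppose that $p=\dim(\U\cap L(W))>\capa_{(s,\ldots,s)}(W)$. Since $p\le s^k$, we have $W_{[k]}=0$. Write $\mathcal A=\sum_{c=1}^nv_c\otimes u_c$, where the $u_c$ form a basis of $\U$ with $u_1,\ldots,u_p\in L(W)$. Expanding in bases of the $W_I$ rewrites the first $p$ terms as at most $\sum_I\dim W_I<p$ outer products. The partition rank is then less than $n$, a contradiction. Hence \eqref{eq:cut} holds, and by Theorem~\ref{thm:rank}, $(18ks)^k\le(36k)^kn$ rows suffice.
\end{proof}

\begin{theorem}[Positive thresholds]\label{thm:tensor-threshold}
There is a constant $C_d$ with the following property. Let $0<\eta<1$. At step $j$, use a Gaussian or sign sketch of shape $\bm s=(m_j,\ldots,m_j)$ such that
\[
 m_j\ge C_d\,\eta^{-4},\qquad \beta_{\bm s}\bigl(\range(D_j\T)\bigr)\le\eta^2/C_d,
\]
and a threshold with $\epsilon_j^2\le\frac{1-\eta}{2}\sigma_{r_j}^2(B_{\epsilon_j})$. Then, with probability at least $1-\sum_j2^{d-1}/m_j$, \eqref{eq:embedding} holds at every step and
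\[
 \norm{\mathcal A-\widehat{\mathcal A}}_F^2\le\sum_{j=1}^d\tau_{r_j+1}^2(A_j)+\frac{2\eta^2}{1-\eta}\sum_{j=1}^dr_j\epsilon_j^2 .
\]
\end{theorem}
\begin{proof}
Since $\beta_{\bm s}\le1$, we have $\rho\le m_j^k$. Theorem~\ref{thm:distortion} with $\alpha=k$ and a union bound give \eqref{eq:embedding}. Under \eqref{eq:embedding} and the threshold condition, \cite[Theorem~4.3]{CY} bounds $\norm{(I-U_jU_j\T)D_j}_F^2$ by $\tau_{r_j+1}^2(D_j)+2r_j\eta^2\epsilon_j^2/(1-\eta)$. Now use \eqref{eq:sum}.
\end{proof}

The same event supplies the embedding hypothesis of the mixed-precision and backward stability results in~\cite[Theorem~5.1 and Proposition~A.1]{CY}.

\paragraph{Orthogonally decomposable tensors.}
The synthetic tensors in~\cite{CY} are sums of rank-one terms with orthonormal factors in every mode. For them, $\mu_I=1$ whenever $I\ne[k]$. Thus $\beta_{\bm s}=\max\{1/s,\rho/s^k\}$ at shape $(s,\ldots,s)$, and $O_{d,\eta}(\rho)$ rows suffice. These tensors have no bottleneck other than the total row count, so they cannot reveal the failure described in Sect.~\ref{sec:intro}.

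\section{Preserving the Rank of an Unfolding}\label{sec:rank}

\subsection{Sufficiency of the cut condition}

\begin{theorem}\label{thm:rank}
Let $\U$ have dimension $\rho\ge1$ and satisfy the cut condition at $\bm s$. Let $t$ be the least integer with $(2s_*)^t>\rho$. Then a generic Kronecker sketch of shape $\Lambda\bm s$ is injective on $\U$ for every integer
\[
 \Lambda\ge2k+16t .
\]
If $s_1=\cdots=s_k$, then $t\le k$, so $\Lambda=18k$ suffices.
\end{theorem}

Write $\nu_l(\U)$ for the dimension of the kernel on $\U$ of a generic sketch of shape $l\bm s$, with $\nu_0(\U)=\dim\U$. The proof compares two rates. Under the cut condition, $\nu_l$ decays geometrically in $l$ on every subspace. If a kernel survives at shape $\Lambda\bm s$, then there is a subspace on which $\nu_l$ decays more slowly than this.

\paragraph{Relation to earlier work.}
Flanders' theorem~\cite{Flanders} implies that the generic rank of a matrix of linear forms is within a factor $2$ of its cut bound. Moshkovitz and Zhu~\cite{MZ} obtained the factor $2^k$ for matrices of $k$-linear forms over infinite fields. We borrow the idea of differentiating a rational identity from~\cite{CM,MZ}, and the case $l=1$ of Lemma~\ref{lem:cut} is a weighted form of that comparison. Results of this kind guarantee a fixed fraction of the rank, whereas RP needs all of it. Removing the kernel by iteration alone would cost a factor $\log\rho$ in every mode. Lemma~\ref{lem:persist} avoids this loss. It is a restriction estimate in the spirit of Green's hyperplane theorem~\cite{Green} and its degree-free version by Gao and Ng~\cite{GN}, which concern a single projective space. Its proof uses the degeneration familiar from generic initial ideals and algebraic shifting, followed by a shadow estimate of Kruskal--Katona type. For $k=2$ and coordinate subspaces, injectivity without oversampling is independence in the tensor matroid studied in~\cite{BDGGL}.

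\subsection{Decay of the kernel}

\begin{lemma}\label{lem:cut}
For every subspace $\U$ and every $l\ge1$, there is a cut $W$ with
\[
 \dim(\U\cap L(W))\ge\nu_l(\U),\qquad
 \capa_{\bm s}(W)\le\Bigl(2(1+1/l)^{k-1}-1\Bigr)\bigl(\nu_{l-1}(\U)-\nu_l(\U)\bigr).
\]
\end{lemma}
\begin{proof}
Let $g_{i,c}$, $c\in[ls_i]$, be the rows of the $i$th factor, with indeterminate entries. Each index $b\in\prod_i[ls_i]$ gives a functional
\[
 h_b(u)=\langle u,\,g_{1,b_1}\otimes\cdots\otimes g_{k,b_k}\rangle
\]
on $\U$. We consider linear dependence among the $h_b$ over the field of rational functions. Permuting the rows of a factor is an automorphism of this field, so it preserves the rank of any set of indices.

Call the last $s_i$ rows of the $i$th factor new and the others old. Fix an index $a$ whose coordinates are all new, and put $I(b)=\{j:b_j=a_j\}$. We first choose a basis whose members have few coordinates in common with $a$.

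For $0\le i\le k$, let $G_i$ be the set of indices whose coordinates $j>i$ are old. Choose a basis $\mathcal B_0$ of $G_0$ and, for $i\ge1$, a basis $\mathcal B_i\subseteq G_i\setminus G_{i-1}$ of $G_i$ modulo $G_{i-1}$. Their union $\mathcal B$ is a basis for all the $h_b$. Since $G_0$ and $G_k$ are sketches of shapes $(l-1)\bm s$ and $l\bm s$,
\[
 \sum_{i\ge1}|\mathcal B_i|=\nu_{l-1}(\U)-\nu_l(\U).
\]
Both $G_i$ and $G_{i-1}$ are invariant under permutations of all rows of the factors $j<i$, and under permutations of the new rows of factor $i$. We may therefore replace $\mathcal B_i$ by its image under independent uniform permutations of these kinds. The image $b$ of a fixed member satisfies
\[
 \E\sum_{\emptyset\ne I\subseteq I(b)}s_I=\E\prod_{j\in I(b)}(1+s_j)-1=2(1+1/l)^{i-1}-1 .
\]
Also $I(b)=\emptyset$ for $b\in\mathcal B_0$. Hence some choice of $\mathcal B$ satisfies
\begin{equation}\label{eq:basis}
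 \sum_{b\in\mathcal B}\ \sum_{\emptyset\ne I\subseteq I(b)}s_I\le\Bigl(2(1+1/l)^{k-1}-1\Bigr)\bigl(\nu_{l-1}(\U)-\nu_l(\U)\bigr).
\end{equation}

Write $h_a=\sum_{b\in\mathcal B}c_bh_b$ with rational coefficients, and fix real factors at which all $c_b$ are defined. For a function $f$ of the factors, let $\nabla_If\in E_I$ be its mixed gradient at this point with respect to the rows $g_{i,a_i}$, $i\in I$. For $u\in\U$ we have $\nabla_{[k]}h_a(u)=u$, and $\nabla_Ih_b(u)=0$ unless $I\subseteq I(b)$. The product rule gives
\[
 u=\sum_{b\in\mathcal B}\ \sum_{I\subseteq I(b)}\nabla_Ih_b(u)\otimes\nabla_{I^c}c_b .
\]
If $u$ lies in the kernel of the fixed sketch, the terms with $I=\emptyset$ vanish. This kernel has dimension at least $\nu_l(\U)$, and it is thus contained in $L(W)$ for
\[
 W_I=\operatorname{span}\{\nabla_{I^c}c_b:\ b\in\mathcal B,\ I\subseteq I(b)\}.
\]
The capacity of $W$ is bounded by \eqref{eq:basis}.
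\end{proof}

\subsection{Persistence of the kernel}

We begin with a combinatorial estimate. Let $\Omega_l=\{(i,c):i\in[k],\,c\in[ls_i]\}$ label the rows of all factors. A family $\mathcal F$ of subsets of $\Omega_l$ is \emph{shifted} if it is closed under replacing an element $(i,c)$ of a member by an element $(i,b)$ outside that member with $b<c$.

\begin{lemma}\label{lem:shifted}
Let $t\ge1$ and $l\ge16t$ be integers. Let $\mathcal F$ be a shifted family of fewer than $(2s_*)^t$ subsets of $\Omega_l$, each of size at most $ts_*$. Then at least $\frac{10}{11}|\mathcal F|$ members are contained in $\Omega_{l-1}$.
\end{lemma}
\begin{proof}
Call a pair $(J,i)$ a stem if $J\cup\{(i,c)\}\in\mathcal F$ for some $(i,c)\notin J$ with $c>(l-1)s_i$. Let $Z$ be the sum of $s_i$ over all stems $(J,i)$. At most $Z$ members are not contained in $\Omega_{l-1}$.

Join the stem $(J,i)$ to each set $J\cup\{(i,b)\}$ with $b\le(l-1)s_i$ and $(i,b)\notin J$. These sets belong to $\mathcal F$ because it is shifted. The stem has degree at least $(l-2t)s_i$, so the resulting bipartite graph has at least $(l-2t)Z$ edges. Repeatedly delete any stem $(J,i)$ of current degree less than $3ts_i$, and any member of current degree less than $t$. This removes at most $3tZ+t|\mathcal F|$ edges.

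Suppose that an edge survives. Start at a surviving member $J_0$ and make $t$ exchanges within the surviving graph. In each exchange, first pass to a stem by removing an element that was not added earlier, chosen by a fixed rule. This is possible because the neighbors of a member correspond to distinct elements of it, and there are at least $t$ of them. Then pass to a member by adding an element that has never been removed. There are at least $3ts_*-t\ge2ts_*$ choices.

The $t$ added elements are distinct and form exactly the set $J_t\setminus J_0$, where $J_t$ is the final member. Each $J_t$ therefore arises from at most $t!$ sequences of choices. This gives $|\mathcal F|\ge(2ts_*)^t/t!\ge(2s_*)^t$, a contradiction.

Thus $(l-2t)Z\le3tZ+t|\mathcal F|$, and so $Z\le t|\mathcal F|/(l-5t)\le|\mathcal F|/11$.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $j,t\ge1$ and $\Lambda\ge j+16t$ be integers. If $\dim\U<(2s_*)^t$ and $\nu_\Lambda(\U)>0$, then some nonzero subspace $\U'\subseteq\U$ satisfies
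\[
 \nu_j(\U')\ge(10/11)^j\dim\U' .
\]
\end{lemma}
\begin{proof}
The sketch of shape $\Lambda\bm s$ has a kernel vector over the field of rational functions. Clearing denominators gives a nonzero $\U$-valued polynomial $u$ with
\begin{equation}\label{eq:kernel}
 (S_1\otimes\cdots\otimes S_k)\,u(S_1,\ldots,S_k)=0 .
\end{equation}
Let $\U'$ be the span of its values, and put $p=\dim\U'$. From now on we work over $\mathbb C$. The coordinates of $u$ span a $p$-dimensional space $F$ of polynomials on $\mathcal S=\prod_i\mathbb C^{\Lambda s_i\times N_i}$.

Let $\mathcal S_0\subseteq\mathcal S$ be the subspace on which the last $js_i$ rows of the $i$th factor vanish, for every $i$. Let $\Gamma$ be the group of affine maps
\[
 \gamma:(Y_i)_i\longmapsto(M_iY_i+C_i)_i,
\]
where the $M_i$ are invertible and lower triangular and the $C_i$ are arbitrary. This is a connected solvable linear algebraic group. For a $p$-dimensional space $F'$ of polynomials of degree at most $\deg u$, define
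\[
 \phi(F')=\max_{\gamma\in\Gamma}\ \dim\bigl((F'\circ\gamma)|_{\mathcal S_0}\bigr).
\]

We first show that $\nu_j(\U')\ge\phi(F)$. Given $\gamma$, let $R_i$ consist of the last $js_i$ rows of $M_i^{-1}C_i$. For $Y\in\mathcal S_0$, these are also the last $js_i$ rows of $M_i^{-1}(M_iY_i+C_i)$. By \eqref{eq:kernel}, $R_1\otimes\cdots\otimes R_k$ therefore annihilates $u(\gamma Y)$ for every $Y\in\mathcal S_0$. These vectors span a space of dimension $\dim((F\circ\gamma)|_{\mathcal S_0})$. The maximum defining $\phi(F)$ is attained on a nonempty Zariski open subset of $\Gamma$. The sketch $\bigotimes_iR_i$ has generic rank on $\U'$ on another such subset. The two subsets meet because $\Gamma$ is irreducible, which proves the claim.

Next we degenerate $F$. Borel's fixed point theorem~\cite[Theorem~10.4]{Borel} states that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. Applied to the closure of the orbit of $F$ in the Grassmannian, it gives a $\Gamma$-invariant space $F^*$ of dimension $p$. Each sublevel set of $\phi$ is $\Gamma$-invariant and is closed, being defined by the vanishing of minors. Hence $\phi(F)\ge\phi(F^*)$.

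The space $F^*$ is invariant under scaling each row, so it is graded by the degrees in the individual rows. In particular, it is closed under setting a row to zero, and
\[
 F^*=\bigoplus_{J\subseteq\Omega_\Lambda}F^*_J,
\]
where $F^*_J$ consists of the elements whose monomials all involve exactly the rows in $J$. Write $a(J)=\dim F^*_J$. We record two properties.

First, let $(i,c)\in J$, $(i,b)\notin J$, and $b<c$. In a polynomial $f\in F^*_J$, substitute the sum of rows $(i,c)$ and $(i,b)$ for row $(i,c)$, and then set row $(i,c)$ to zero. Both operations preserve $F^*$, and together they rename row $(i,c)$ as $(i,b)$. Hence replacing $(i,c)$ by $(i,b)$ does not decrease $a(J)$.

Second, $F^*$ is translation invariant, so it is closed under substituting constants for rows. Substituting generic constants shows that $a(J)>0$ implies $a(J')>0$ for every $J'\subseteq J$. Thus $2^{|J|}\le p$, and $|J|\le t\log_2(2s_*)\le ts_*$.

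It follows that each family $\mathcal F_h=\{J:a(J)\ge h\}$, $h\ge1$, satisfies the hypotheses of Lemma~\ref{lem:shifted}. The members contained in a smaller $\Omega_l$ again form a shifted family, so the lemma applies for $l=\Lambda,\ldots,\Lambda-j+1$ in turn. Summing over $h$ gives
\[
 \sum_{J\subseteq\Omega_{\Lambda-j}}a(J)\ge(10/11)^j\sum_{h\ge1}|\mathcal F_h|=(10/11)^jp .
\]
The left side equals $\dim(F^*|_{\mathcal S_0})$, which is at most $\phi(F^*)\le\phi(F)\le\nu_j(\U')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Suppose that $\nu_\Lambda(\U)>0$. Lemma~\ref{lem:persist} with $j=2k$ gives a nonzero $\U'\subseteq\U$ with
\[
 \nu_{2k}(\U')\ge(100/121)^k\dim\U' .
\]
The subspace $\U'$ inherits \eqref{eq:cut}. For $l\ge k$, Lemma~\ref{lem:cut} then yields $\nu_l(\U')\le(2e-1)(\nu_{l-1}(\U')-\nu_l(\U'))$. Rearranging and using $l=k+1,\ldots,2k$, we obtain
\[
 \nu_{2k}(\U')\le\Bigl(1-\frac1{2e}\Bigr)^k\dim\U' .
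\]
This is impossible, since $1-1/(2e)<0.82<100/121$. Finally, if all $s_i$ equal $s$, then \eqref{eq:cut} gives $\rho\le s^k<(2s)^k$, so $t\le k$.
\end{proof}

\paragraph{Sharpness of the oversampling.}
Take integers $s\ge a\ge2$ and put $N=as-a+1$. Let
\begin{equation}\label{eq:sym}
 \mathscr Z=\operatorname{Sym}^{a-1}(\R^N),\qquad \U=\operatorname{Sym}^a(\R^N)\subseteq\R^N\otimes\mathscr Z .
\end{equation}
On $\R^N\otimes\mathscr Z$, the orthogonal projector $P$ onto $\U$ is the average of the identity and the $a-1$ swaps of the first tensor position with another. Its partial trace over the first position is $\frac{N+a-1}{a}I=sI$. For a subspace $\mathscr W\subseteq\mathscr Z$ with orthogonal projector $P_{\mathscr W}$, this gives
\begin{equation}\label{eq:sym-cut}
 \dim\bigl(\U\cap(\R^N\otimes\mathscr W)\bigr)\le\tr\bigl(P(I\otimes P_{\mathscr W})\bigr)=s\dim\mathscr W .
\end{equation}

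Set $s_1=s$ and $E_1=\R^N$. Choose $s_2,\ldots,s_k$ with product at least $\dim\mathscr Z$, set $E_i=\R^{s_i}$ for $i\ge2$, and embed $\mathscr Z$ isometrically in $E_2\otimes\cdots\otimes E_k$. For any cut, separating the sets $I$ that contain $1$ from the others gives $L(W)=E_1\otimes\mathscr W+L'$ with $s\dim\mathscr W+\dim L'\le\capa_{\bm s}(W)$. Applying \eqref{eq:sym-cut} to $\mathscr W\cap\mathscr Z$ shows that the cut condition holds at $\bm s$.

However, if $S_1$ has at most $(a-1)s<N$ rows, it annihilates some $x\ne0$. The sketch then annihilates $x^{\otimes a}\in\U$. Thus injectivity at shape $\Lambda\bm s$ requires $\Lambda\ge a$.

For $k\ge3$, take $a=k-1$ and $s\ge a^{k-2}$. Then $\dim\mathscr Z\le(as)^{k-2}\le s^{k-1}$, so all $s_i$ may equal $s$. The best oversampling factor for equal factor sizes therefore lies between $k-1$ and $18k$. For $k=2$ and $s_2=\dim\mathscr Z$, the integer $a$ is arbitrary, and $\rho=\binom{as}{a}\le(es)^a$ gives $t\le2a$. The term proportional to $t$ is therefore needed for unequal sizes, even for third-order tensors.

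\section{Preserving the Geometry of an Unfolding}\label{sec:distortion}

The cut condition does not control conditioning. For instance, if $\rho\le s_1\cdots s_k$, an arbitrarily small generic perturbation of $\U$ restores it. Distortion is governed by the quantity in \eqref{eq:beta}.

\begin{theorem}\label{thm:distortion}
Let $S$ be a Gaussian or sign sketch of shape $\bm s$. Let $Q$ be an orthonormal basis matrix of $\U$, and put $\beta=\beta_{\bm s}(\U)$. Then
\begin{equation}\label{eq:lower}
 \Pr\bigl\{\norm{SQ}_2^2\ge\beta/2\bigr\}\ge9^{-k}/4 .
\end{equation}
If $s_*\ge8$ and $\rho\le s_*^\alpha$, then with probability at least $1-2^k/s_*$,
\begin{equation}\label{eq:upper}
 \norm{Q\T S\T SQ-I}_2\le C_{k,\alpha}\Bigl(\beta+\sqrt\beta+s_*^{-1/4}\Bigr).
\end{equation}
\end{theorem}

By \eqref{eq:lower}, an embedding with failure probability below $9^{-k}/4$ requires $\beta<4$. Conversely, suppose that $\beta\le4$ at shape $(s,\ldots,s)$. At $\Lambda s$ rows per factor with $\Lambda\ge8$, \eqref{eq:upper} applies with $\alpha=k$. It gives distortion $O_k(\Lambda^{-1/4})$ with failure probability at most $2^k/(\Lambda s)$.

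\paragraph{Relation to matrix chaos inequalities.}
The iterated noncommutative Khintchine inequality~\cite[Theorem~2.4]{BLNV} determines $\E\norm{SQ}_2$ as $\max\{1,\beta\}^{1/2}$, up to the $(k/2)$th power of a logarithm of the dimensions. Its refinement~\cite[Theorem~2.5]{BLNV} removes the logarithm when certain further flattenings are small, which we do not assume. We follow the same mode-by-mode iteration, with a different estimate for one mode. The usual moment argument~\cite{Buchholz} bounds each Wick pairing by one sweep along the trace. We use two simultaneous sweeps, which gains a factor for every arc of a largest crossing.

\begin{lemma}\label{lem:one-mode}
Let $m\ge8$ and $\sqrt m\le\mu\le m$. Let $T_1,\ldots,T_N$ be real matrices of a common size with
\[
 \Bigl\|\sum_iT_i\T T_i\Bigr\|_2\le1,\qquad \Bigl\|\sum_iT_iT_i\T\Bigr\|_2\le\mu,\qquad \sum_i\norm{T_i}_F^2\le m^\alpha .
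\]
Let $G\in\R^{m\times N}$ be a Gaussian or sign factor, and put $\Delta=\sum_{i,j}(G\T G-I)_{ij}T_i\T T_j$. Then $\norm{\Delta}_2\le C_\alpha\sqrt{\mu/m}$ with probability at least $1-1/m$.
\end{lemma}
\begin{proof}
Fix an even integer $q$ with $\ln m\le q\le2\ln m$. Let $Z=(G_1+\mathrm iG_2)/\sqrt2$ for independent Gaussian factors $G_1,G_2$, and define $\Delta_Z$ using $Z^*Z-I$ in place of $G\T G-I$. Averaging $Z^*Z-I$ over $G_2$ gives $(G_1\T G_1-I)/2$. Averaging $G_1\T G_1-I$ over the absolute values of the entries gives $2/\pi$ times the corresponding expression for a sign factor. In both cases, Jensen's inequality yields
\begin{equation}\label{eq:jensen}
 \E\tr\Delta^q\le\pi^q\,\E\tr\Delta_Z^q .
\end{equation}

Wick's formula expands the last moment over permutations $\omega$ of $[q]$. Subtracting $I$ cancels exactly the permutations that have a fixed point. Writing $\cyc(\omega)$ for the number of cycles, we get
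\begin{equation}\label{eq:wick}
 \E\tr\Delta_Z^q=\sum_{\omega\text{ without fixed points}}m^{\cyc(\omega)-q}\,\theta(\omega),
\end{equation}
where $\theta(\omega)$ is the sum of $\tr(T_{i_1}\T T_{j_1}\cdots T_{i_q}\T T_{j_q})$ over all indices with $j_x=i_{\omega(x)}$ for every $x$.

The number $\theta(\omega)$ is a contraction of $2q$ copies of the third-order tensor $(T_i)_i$. Let the vertices $L_x$ and $R_x$ represent $T_{i_x}\T$ and $T_{j_x}$. They form the cycle $L_1R_1\cdots L_qR_q$, and a chord joins $R_x$ to $L_{\omega(x)}$. Given a linear order of the vertices, regard each tensor as a matrix from its edges to earlier vertices to its edges to later ones. The contraction is a product of these matrices tensored with identities. Hence $|\theta(\omega)|$ is at most the product of their spectral norms.

To choose the order, draw an arc between $x$ and $\omega(x)$ for every $x$. Call it upper if $x<\omega(x)$ and lower otherwise. A $w$-crossing is a set of arcs $\{y_1,z_1\},\ldots,\{y_w,z_w\}$ with
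\[
 y_1<\cdots<y_w<z_1<\cdots<z_w .
\]
Let $w=w(\omega)\ge1$ be the largest size of a crossing whose arcs are all upper or all lower. Fix such a crossing and put $c=y_w$. Choose times $\lambda:[q]\to\R$ that increase strictly on $\{1,\ldots,c\}$ and on $\{c+1,\ldots,q\}$, with $\lambda(y_h)=\lambda(z_h)$ for every $h$. Give $L_x$ and $R_x$ the time $\lambda(x)$. Order the vertices by time, placing $L$ vertices before $R$ vertices at equal times.

Bound the norms at the four vertices $L_1,R_c,L_{c+1},R_q$ by the Frobenius norm, which is at most $m^{\alpha/2}$. Every other vertex comes after its predecessor on the cycle and before its successor. If the $L$ end of its chord comes first, its matrix is the vertical stack of the $T_i$ or its transpose, with norm at most $1$. Otherwise it is their horizontal concatenation or its transpose, with norm at most $\sqrt\mu$. For the chord from $R_x$, the second case occurs exactly when $x$ is an ascent, meaning that $\lambda(\omega(x))>\lambda(x)$. Each ascent thus costs at most $\mu$.

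A cycle of $\omega$ containing $f$ arcs of the chosen crossing has at least $f+1$ non-ascents. Indeed, those $f$ arcs are ties, and there is also a strict descent unless $\lambda$ is constant on the cycle. In the constant case the cycle has length two, so $f\le1$ and both of its steps are ties. There are therefore at most $q-\cyc(\omega)-w$ ascents, and
\begin{equation}\label{eq:theta}
 |\theta(\omega)|\le m^{2\alpha}\mu^{\,q-\cyc(\omega)-w(\omega)} .
\end{equation}

The upper arcs form the arc diagram of a set partition of $[q]$, as do the lower arcs, and the two diagrams determine $\omega$. Chen et al.~\cite{CDDSY} encode a set partition injectively by a walk of $2q$ steps on Young diagrams, starting from the empty diagram. The steps alternately remove at most one box and add at most one box, and the largest number of rows equals the largest size of a crossing. Consequently, at most $(w+1)^{4q}$ permutations in \eqref{eq:wick} have $w(\omega)=w$.

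We have $\cyc(\omega)\le q/2$, $m\le e^q$, and $e^{q/4}\le\mu\le m$. Substituting \eqref{eq:theta} into \eqref{eq:wick} gives
\[
 \E\tr\Delta_Z^q\le e^{2\alpha q}\Bigl(\frac\mu m\Bigr)^{q/2}\sum_{w\ge1}\bigl((w+1)^4e^{-w/4}\bigr)^q
 \le\Bigl(Ke^{2\alpha}\sqrt{\mu/m}\Bigr)^q,
\]
where $K=\sum_{w\ge1}(w+1)^4e^{-w/4}<\infty$. By \eqref{eq:jensen} and Markov's inequality, $\norm{\Delta}_2$ exceeds $\pi Ke^{2\alpha+1}\sqrt{\mu/m}$ with probability at most $e^{-q}\le1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distortion}]
We first prove \eqref{eq:upper}. Put $b=\max\{\beta,s_*^{-1/2}\}$ and $a=\max\{1,b\}$. Let $Q_j$ be obtained from $Q$ by applying $S_1,\ldots,S_j$ in their modes. We show by induction that, outside the failure events counted below,
\begin{equation}\label{eq:induction}
 \norm{Q_j\T Q_j-I}_2\le K_j\sqrt{ab},\qquad \mu_\emptyset(Q_j)\le K_ja,\qquad \mu_I(Q_j)\le K_jbs_I
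\end{equation}
for all nonempty $I\subseteq\{j+1,\ldots,k\}$. Here $K_j$ depends only on $j$ and $\alpha$, and we may take $K_0=1$.

Condition on $S_1,\ldots,S_j$ satisfying \eqref{eq:induction}, and put $m=s_{j+1}$. Then $\norm{Q_j}_F^2\le K_ja\rho\le K_jam^\alpha$. For $I\subseteq\{j+2,\ldots,k\}$, let $T_i$ be the slices of $Q_j^{(I)}$ along mode $j+1$. They satisfy
\[
 \Bigl\|\sum_iT_i\T T_i\Bigr\|_2=\mu_I(Q_j),\qquad \Bigl\|\sum_iT_iT_i\T\Bigr\|_2=\mu_{I\cup\{j+1\}}(Q_j).
\]
Applying $G=S_{j+1}$ changes the Gram matrix of $Q_j^{(I)}$ by the matrix $\Delta$ of Lemma~\ref{lem:one-mode}.

If $I=\emptyset$, divide the slices by $\sqrt{K_ja}$ and apply the lemma with $\mu=bm/a\in[\sqrt m,m]$. The Gram matrix changes by at most $C_\alpha K_j\sqrt{ab}\le C_\alpha K_ja$. If $I\ne\emptyset$, divide by $\sqrt{K_jbs_I}$ and take $\mu=m$. The Frobenius hypothesis holds because $bs_I\ge a$, and the change is at most $C_\alpha K_jbs_I$. This proves \eqref{eq:induction} for $j+1$, with $K_{j+1}=(1+C_\alpha)K_j$. The lemma is used $2^k-1$ times in all, each time with failure probability at most $1/s_*$. The case $j=k$ gives \eqref{eq:upper}.

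For \eqref{eq:lower}, choose $I$ attaining $\beta$, and let $z\in E_{I^c}$ be a leading unit left singular vector of $Q^{(I)}$. Let $g$ be the first row of $\bigotimes_{i\in I}S_i$, and put $S'=\bigotimes_{i\notin I}S_i$ and $x=Q\T(g\otimes z)$. Then $\E\norm x_2^2=\beta$, and $S'$ is independent of $g$ with $\E\,(S')\T S'=I$. By the Cauchy--Schwarz inequality,
\[
 \beta=\E\langle e_1\otimes S'z,\,SQx\rangle\le\bigl(\E\norm{SQ}_2^2\bigr)^{1/2}\beta^{1/2},
\]
so $\E\norm{SQ}_2^2\ge\beta$. Hypercontractivity for vector-valued multilinear Gaussian or sign polynomials of degree $k$~\cite[Section~3.2]{dlPG} gives $\E\norm{SQ}_2^4\le9^k(\E\norm{SQ}_2^2)^2$. The Paley--Zygmund inequality now yields \eqref{eq:lower}.
\end{proof}

\paragraph{Necessity of the dependence on $\alpha$.}
Use the subspace \eqref{eq:sym} with $k=2$ and $a\ge4$, and a sketch whose first factor has $m=(a-1)s$ rows. We have $\mu_{\{1\}}=s$ and $\rho\le m^a$. If the second factor has sufficiently many rows, then $\beta=1/(a-1)$ and $s_*=m$. The sketch always has a kernel on $\U$, so the left side of \eqref{eq:upper} is at least $1$. Letting $s\to\infty$ shows that $C_{2,a}$ must grow at least like $\sqrt a$.

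\section{Conclusions}\label{sec:conclusions}

We determined when a Kronecker sketch can replace an oblivious embedding in randomized preconditioned HOSVD. For equal factor sizes, the cut condition characterizes rank preservation up to an oversampling factor of optimal order $\Theta(d)$ per mode. Flattening norms characterize small distortion up to a factor depending only on $d$ and the required accuracy. The cut obstruction applies to all factors, including the sparse sign factors used in~\cite{CY}. Sufficiency is proved here for Gaussian factors, and for dense sign factors in the distortion theorem. It remains open for sparse factors, and our constants are too large to certify the particular choice of $2n$ rows.

\end{document}
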